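\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Analyzing Nearest-Point Algorithms for Fixed Points of Contractive Set-Valued Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stochastic approximation that looks for a fixed point of a contractive set-valued map $T$ on $\R^d$ with compact convex values. At each stage it takes a noisy step from the iterate $x$ towards the nearest point of $Tx$. We show that the iterates are stable and approach the set of fixed points. This set is usually a continuum and need not be convex, so we ask whether the iterates settle at one fixed point. The answer depends on the norm. In a Euclidean norm they converge almost surely whenever the step-sizes satisfy $\sum_n a(n)^p<\infty$ for some $p<2$. In every non-Euclidean norm in dimension $d\ge3$, the exact condition on non-increasing Robbins--Monro step-sizes is $\sum_n a(n)^{3/2}<\infty$. For step-sizes $n^{-\beta}$, the critical exponent is therefore $1/2$ in Euclidean norms and $2/3$ in all others. The Euclidean result follows from a pathwise $p$-variation bound that holds for every contraction factor below one and requires neither smoothness nor interior points. In the max-norm, convergence can fail with bounded i.i.d.\ noise, although it always holds for the perturbed Bellman operator when nearest points are found by clipping.
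\end{abstract}

\section{Introduction}\label{sec_intro}

Many algorithms in dynamic programming and reinforcement learning compute the fixed point of a contraction from noisy evaluations. If the operator is specified only up to a tolerance, it is natural to regard it as set-valued. An example is the perturbed Bellman operator, which adds to the Bellman update all errors of norm at most $\epsilon$. The task is then to find a point $x$ with $x\in Tx$. Such points exist by a theorem of Nadler \cite{nadler}, but in general they are not unique.

\subsection{Stochastic approximations for contractive set-valued maps}

In their study of approximate value iteration, Ramaswamy and Bhatnagar \cite[Section 7]{RB} proposed the recursion
\begin{equation}\label{eq_sa}
x_{n+1}=x_n+a(n)\left[y_n-x_n+M_{n+1}\right],\qquad y_n\in Tx_n,
\end{equation}
where $a(n)$ is the step-size and $M_{n+1}$ is martingale difference noise. Its stated aim is convergence to a sample path dependent fixed point. This cannot hold when $y_n$ is an arbitrary element of $Tx_n$, see Remark~\ref{rem_select}. A selection rule is needed, and the canonical one takes $y_n$ to be a point of $Tx_n$ nearest to $x_n$. With unit steps and no noise, this is the iteration behind Nadler's theorem, and it converges geometrically in every norm. \textit{Does it still converge to a fixed point when there is noise?}

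The difficulty is that nothing holds the iterates in place along the set of fixed points. Noise keeps them at a distance of order $\sqrt{a(n)}$ from this set, so the correction at stage $n$ has size about $a(n)^{3/2}$. Under the usual step-size conditions these corrections need not be summable. Convergence then depends on whether they cancel.

\subsection{The role of the norm}

We show that the required cancellation is a property of Euclidean norms, and of no others when $d\ge3$. Theorems~\ref{thm_main} and~\ref{thm_neg} give the following classification.

\begin{quote}
\textit{Let $d\ge3$ and $a(n)=(n+1)^{-\beta}$ with $1/2<\beta\le1$. The nearest-point scheme converges almost surely, for all contractive maps with compact convex values and all admissible noise sequences, if and only if the norm is Euclidean or $\beta>2/3$.}
\end{quote}

The main part is the Euclidean case. The usual proofs of point convergence show that the distance to each fixed point is almost decreasing, and this property is not available here. We use instead a deterministic estimate, Theorem~\ref{thm_path}: for $p<2$, the $p$-variation of the iterates is bounded by a constant times the sum of the initial residual and the $p$-variation of the accumulated noise. The constant depends only on $p$, the dimension and the contraction factor.

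\section{Definitions and Notations}\label{sec_def}

We fix a norm $\lVert\cdot\rVert$ on $\R^d$. All distances are measured in this norm.
{\renewcommand\labelitemi{}
\begin{itemize}
\item \textbf{[Euclidean norm]} The norm is Euclidean if it is induced by an inner product, which is then written $\langle\cdot,\cdot\rangle$.
\item \textbf{[Hausdorff distance]} For non-empty closed sets $C$ and $D$, let $H(C,D)=\sup_y\lvert\dist(y,C)-\dist(y,D)\rvert$. The family of non-empty compact convex subsets of $\R^d$ is denoted by $\mathcal K$.
\item \textbf{[Nearest point]} A point $c\in C$ is nearest to $z$ if $\lVert c-z\rVert=\dist(z,C)$. For a Euclidean norm and a closed convex $C$, it is unique and satisfies
\begin{equation}\label{eq_vi}
\langle y-z,c-z\rangle\ge0\quad\text{for all }y\in C.
\end{equation}
\item \textbf{[$p$-variation]} For a sequence $z$ and $p\ge1$, let
\[
[z]_{p;m,n}=\max_{m=k_0<\dots<k_l=n}\Big(\sum_i\lVert z_{k_{i+1}}-z_{k_i}\rVert^p\Big)^{1/p}.
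\]
Its $p$-th power is superadditive over adjacent intervals, and $[z]_{p;m,n+1}\le[z]_{p;m,n}+\lVert z_{n+1}-z_n\rVert$.
\end{itemize}}

We use four classical results.
\begin{itemize}
\item[\textbf{(F1)}] (Lipschitz selection, \cite[Section 9.4]{AF}.) For a Euclidean norm there are a constant $\Lambda=\Lambda(d)$ and a map $s:\R^d\times\mathcal K\to\R^d$ such that $s(y,C)\in C$, $s(y,C)=y$ when $y\in C$, and $\lVert s(y,C)-s(y,D)\rVert\le\Lambda H(C,D)$. One takes the Steiner point of $C\cap\overline B(y,2\dist(y,C))$.
\item[\textbf{(F2)}] (Young \cite{young}.) For a Euclidean norm and $1\le p<2$, there is $c=c(d,p)$ such that all sequences $f,z$ satisfy
\[
\Big\lvert\sum_{k=m}^{n-1}\langle f_k-f_m,z_{k+1}-z_k\rangle\Big\rvert\le c\,[f]_{p;m,n}\,[z]_{p;m,n}.
\]
\item[\textbf{(F3)}] (L\'epingle \cite{lepingle}, Pisier and Xu \cite{PX}.) For $1\le p<2$, every $\R^d$-valued martingale $w$ satisfies $\E[w]^p_{p;m,n}\le c\sum_{k=m}^{n-1}\E\lVert w_{k+1}-w_k\rVert^p$, where $c$ depends only on $p$ and the norm.
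\item[\textbf{(F4)}] (James \cite{james}.) Let $d\ge3$. Suppose that for every $\ell\ne0$ there is a linear hyperplane $G$ with $\lVert q-t\ell\rVert\ge\lVert q\rVert$ for all $q\in G$ and $t\in\R$. Then the norm is Euclidean.
\end{itemize}

\section{The nearest-point scheme}\label{sec_scheme}

The \textbf{nearest-point scheme} is \eqref{eq_sa} with $y_n$ a point of $Tx_n$ nearest to $x_n$. Ties may be broken by any measurable rule that depends on the past iterates. We call $r_n=\dist(x_n,Tx_n)$ the residual.

\subsection{Assumptions to analyze the scheme}

\begin{itemize}
\item[\textbf{(N1)}] $T:\R^d\to\mathcal K$ satisfies $H(Tx,Tx')\le\alpha\lVert x-x'\rVert$ for some $0\le\alpha<1$.
\item[\textbf{(N2)}] The step-sizes are deterministic, with $0<a(n)\le1$, $\sum_na(n)=\infty$ and $\sum_na(n)^2<\infty$.
\item[\textbf{(N3)}] The point $x_0$ is deterministic. The noise is adapted to a filtration $\{\mathcal F_n\}$, with $\E[M_{n+1}\mid\mathcal F_n]=0$ and $\E[\lVert M_{n+1}\rVert^2\mid\mathcal F_n]\le K(1+\lVert x_n\rVert^2)$.
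\end{itemize}

Apart from the normalizations of $a(n)$ and $x_0$, these are the contraction, step-size and noise conditions of \cite{RB}. We do not need the bound on the diameters of the sets $Tx$, or the attractor hypothesis, that are imposed there.

Assumption (N1) gives little regularity. In the Euclidean plane, let $Tx=[-1,1]\times\{g(x^1)\}$, where $x^1$ is the first coordinate and $g$ is any $\alpha$-Lipschitz function. The fixed points form the graph of $g$ over $[-1,1]$. The map that sends $x$ to its nearest point in $Tx$ is nonexpansive only if $g$ is constant on this interval.

\begin{remark}\label{rem_select}
With arbitrary selections, even the limit points of \eqref{eq_sa} need not be fixed points. On $\mathbb C=\R^2$ take $Tx=\frac i2x+[-1,1]$. The fixed points form the segment $[-c,c]$, where $c=(1-i/2)^{-1}$. Take no noise, and select $\frac i2x_n+1$ and $\frac i2x_n-1$ on alternate stretches whose sums of step-sizes tend to infinity. The limit set then contains the spiral $c-2ce^{-(1-i/2)t}$, $t\ge0$, which leaves the segment. Hence \cite[Theorem 5]{RB} needs a restriction on the selection. Its proof uses a result of \cite{AC} that applies only to trajectories already known to converge.
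\end{remark}

\section{Pathwise estimates for general relaxed projections}\label{sec_path}

In this section we separate the deterministic part of the analysis from the noise. Consider $z_n,w_n\in\R^d$, $C_n\in\mathcal K$ and $a(n)\in[0,1]$, for $0\le n\le N$, such that:
\begin{itemize}
\item[\textbf{(P1)}] $z_{n+1}=(1-a(n))z_n+a(n)c_n$, where $c_n$ is a point of $C_n$ nearest to $z_n$.
\item[\textbf{(P2)}] $H(C_m,C_n)\le\alpha\lVert z_m-z_n\rVert+2\lVert w_m-w_n\rVert$ for all $m,n$.
\end{itemize}
Every sample path of the nearest-point scheme has this form, with
\begin{equation}\label{eq_change}
w_n=\sum_{k<n}a(k)M_{k+1},\qquad z_n=x_n-w_n,\qquad C_n=Tx_n-w_n.
\end{equation}
Write $r_n=\dist(z_n,C_n)$, which agrees with the earlier definition, so that $\lVert z_{n+1}-z_n\rVert=a(n)r_n$. Let $t_n=\sum_{k<n}a(k)$ and $\osc(m,n)=\max_{m\le k,l\le n}\lVert w_k-w_l\rVert$. The next two lemmas hold in every norm.

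\begin{lemma}\label{lem_res}
For $m\le n$, we have $r_n\le e^{-(1-\alpha)(t_n-t_m)}r_m+\frac2{1-\alpha}\osc(m,n)$.
\end{lemma}

\begin{proof}
Put $\varepsilon=2\osc(m,n)$, $u_m=r_m$ and $u_{k+1}=(1-a(k))u_k+\alpha a(k)r_k$. For $m\le k\le l\le n$, (P2) gives
\[
H(C_k,C_l)\le h_{k,l}:=\alpha\sum_{j=k}^{l-1}a(j)r_j+\varepsilon.
\]
We claim that $\dist(z_k,C_l)\le u_k+h_{k,l}$. This is clear for $k=m$. If it holds for some $k<l$, then convexity of $\dist(\cdot,C_l)$ and $c_k\in C_k$ give
\[
\dist(z_{k+1},C_l)\le(1-a(k))u_k+h_{k,l}=u_{k+1}+h_{k+1,l}.
\]
This proves the claim. Taking $l=k$ yields $r_k\le u_k+\varepsilon$, and hence
\[
u_{k+1}\le\big(1-(1-\alpha)a(k)\big)u_k+\alpha a(k)\varepsilon.
\]
Thus $u_n\le e^{-(1-\alpha)(t_n-t_m)}r_m+\alpha\varepsilon/(1-\alpha)$. Adding $\varepsilon$ finishes the proof.
\end{proof}

We divide time into \textbf{blocks} $[n_j,n_{j+1}]$. Here $n_0=0$, and $n_{j+1}$ is the first $n$ with $t_n\ge t_{n_j}+1$, or $N$ if there is no such $n$. Let $R_j$ be the largest residual in block $j$, and let $o_j=\osc(n_j,n_{j+1})$. Since $t_{n_{j+1}}-t_{n_j}\le2$,
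\begin{equation}\label{eq_block}
[z]_{1;n_j,n_{j+1}}\le2R_j.
\end{equation}

\begin{lemma}\label{lem_block}
There is $\kappa=\kappa(\alpha)$ such that $\big(\sum_jR_j^p\big)^{1/p}\le\kappa\big(r_0+(\sum_jo_j^p)^{1/p}\big)$ for all $p\ge1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem_res}, $R_j\le r_{n_j}+\frac2{1-\alpha}o_j$. For every block but the last, it also gives $r_{n_{j+1}}\le e^{-(1-\alpha)}r_{n_j}+\frac2{1-\alpha}o_j$. Take $\ell^p$-norms in $j$ in both inequalities and use $e^{-(1-\alpha)}<1$.
\end{proof}

These lemmas control the movement within each block. The following theorem says that, in a Euclidean norm, the movements in different blocks cannot build up.

\begin{theorem}\label{thm_path}
Let the norm be Euclidean and let $1\le p<2$. There is $L=L(d,\alpha,p)$ such that (P1) and (P2) imply
\[
[z]_{p;0,N}\le L\big(r_0+[w]_{p;0,N}\big).
\]
\end{theorem}

The proof is given in Section~\ref{sec_var}. We first apply the theorem to the stochastic scheme.

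\section{Analyzing the nearest-point scheme}\label{sec_ana}

\begin{theorem}\label{thm_main}
Under (N1)--(N3), we have $\E\sup_n\lVert x_n\rVert^2<\infty$. Almost surely, $r_n\to0$ and every limit point of $\{x_n\}$ is a fixed point of $T$. Further, $x_n$ converges almost surely in each of the following cases:
\begin{itemize}
\item[(i)] the step-sizes are non-increasing and $\sum_na(n)^{3/2}<\infty$;
\item[(ii)] the norm is Euclidean and $\sum_na(n)^p<\infty$ for some $p<2$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the notation \eqref{eq_change}, and write $c$ for constants that do not depend on $n$.

\textbf{Stability.} Let $b=\max_{y\in T0}\lVert y\rVert$, $W_n=\max_{k\le n}\lVert w_k\rVert$ and $X_n=\max_{k\le n}\lVert x_k\rVert$. By (N1), $c_n=y_n-w_n$ satisfies $\lVert c_n\rVert\le\alpha\lVert z_n\rVert+b+2W_n$. Induction in (P1) gives
\[
\lVert z_n\rVert\le\max\Big\{\lVert x_0\rVert,\frac{b+2W_n}{1-\alpha}\Big\},
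\]
so $X_n\le c(1+W_n)$. By Doob's inequality, equivalence of norms and (N3),
\[
\E X_n^2\le c+c\sum_{k<n}a(k)^2\big(1+\E X_k^2\big).
\]
The discrete Gronwall inequality yields $\sup_n\E X_n^2<\infty$. Consequently $\sup_n\E\lVert M_n\rVert^2<\infty$, and the martingale $w_n$ converges almost surely.

\textbf{Limit points.} In Lemma~\ref{lem_res}, let $n\to\infty$ and then $m\to\infty$. This gives $r_n\to0$. As $x\mapsto\dist(x,Tx)$ is continuous, all limit points are fixed points. It remains to show that $z_n$ converges in the two cases.

\textbf{Case (i).} For $j\ge1$, Doob's inequality and monotonicity of the step-sizes give
\[
\E o_j\le c\Big(\sum_{n=n_j}^{n_{j+1}-1}a(n)^2\Big)^{1/2}\le c\sqrt{2a(n_j)}\le c\sqrt2\sum_{n=n_{j-1}}^{n_j-1}a(n)^{3/2}.
\]
So $\sum_jo_j<\infty$ almost surely. By \eqref{eq_block} and Lemma~\ref{lem_block} with $p=1$, the sequence $z$ has finite length.

\textbf{Case (ii).} We may take $p>1$. By (F3), $\E\sup_N[w]^p_{p;0,N}\le c\sum_na(n)^p<\infty$. Theorem~\ref{thm_path} shows that $\sup_N[z]_{p;0,N}<\infty$ almost surely. A sequence of finite $p$-variation is Cauchy.
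\end{proof}

\begin{remark}
Case (ii) covers $a(n)=(n+1)^{-\beta}$ for all $1/2<\beta\le1$. No smaller $\beta>0$ is possible. Take $T\equiv[-1,1]$ on $\R$ and let the $M_n$ be independent uniform signs. If $x_n$ converged, then $y_n-x_n$ would eventually be always non-negative or always non-positive. The partial sums of $\sum_na(n)M_{n+1}$ would then be bounded on one side, which has probability zero when $\beta\le1/2$.
\end{remark}

\subsection{A note on the perturbed Bellman operator}

The perturbed Bellman operator of \cite{RB} is contractive in a weighted max-norm $\max_i\lvert x^i\rvert/\nu_i$. Its values are boxes, that is, products of intervals. A nearest point in a box is found by clipping each coordinate, and the scheme becomes value iteration with a soft-thresholded Bellman residual. Here no additional step-size condition is needed.

\begin{proposition}\label{prop_box}
Assume (N1)--(N3) in a weighted max-norm. If every $Tx$ is a box and $y_n$ is obtained by clipping, then $x_n$ converges almost surely to a fixed point.
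\end{proposition}

\begin{proof}
Let $\varepsilon_m=2\sup_n\osc(m,n)$. For $n\ge m$, let $c$ be a point of $C_n$ nearest to $z_m$. Each coordinate of $z_{n+1}$ lies between the corresponding coordinates of $z_n$ and $c$. Hence, by (P2),
\[
\lVert z_{n+1}-z_m\rVert\le\max\big\{\lVert z_n-z_m\rVert,\ r_m+\alpha\lVert z_n-z_m\rVert+\varepsilon_m\big\}.
\]
By induction, $\sup_{n\ge m}\lVert z_n-z_m\rVert\le(r_m+\varepsilon_m)/(1-\alpha)$. This bound tends to zero almost surely.
\end{proof}

\subsection{Relevance to literature}

For single-valued contractions the fixed point is unique, and convergence under (N2) is classical, see for example \cite{tsitsiklis}. For set-valued contractions, exact nearest-point responses appear in the recent complexity study of Vlatakis-Gkaragkounis and Xiong \cite{VX}. We know of no earlier point convergence theorem for the noisy scheme under (N1).

The closest stochastic result is due to Bravo and Cominetti \cite{BC}. For a single-valued nonexpansive map in any norm and noise of bounded variance, they prove almost sure convergence when $a(n)=(n+1)^{-\beta}$ with $2/3<\beta\le1$. Case (i) of Theorem~\ref{thm_main} is the analogue of their result. It rests on the same idea, that the locally averaged noise is absolutely summable. Neither their theorem nor the quasi-Fej\'er arguments used in Hilbert spaces apply to our scheme, as the example in Section~\ref{sec_scheme} shows.

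Recursion (P1) is a relaxed form of the catching-up algorithm for Moreau's sweeping process \cite{moreau}. Kunze and Monteiro Marques \cite{KM} allowed the moving set to depend on the state with Lipschitz constant below one, for Lipschitz dependence on time. The case $p=1$ of Theorem~\ref{thm_path} is a version of their estimate. Rougher inputs have been treated for sets that do not depend on the state, when these are boxes \cite{FS} or satisfy an interior condition \cite{MM,CMR,GKV}. Theorem~\ref{thm_path} allows a rough input together with state feedback of any strength $\alpha<1$, and the dimension of the sets may vary. In Section~\ref{sec_var} we borrow two ideas from this literature: an interior ball bounds the length of a solution \cite{MM}, and feedback with $\alpha<1$ cannot sustain a Lipschitz motion \cite{KM}.

\section{Variation analysis of general relaxed projections}\label{sec_var}

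Throughout this section the norm is Euclidean. We argue by compactness. If Theorem~\ref{thm_path} failed, rescaling would produce a curve that moves with no input, pushed only by sets that it moves itself. We show that there is no such curve.

\subsection{Analysis of the limiting curves}

We begin with a form of \eqref{eq_vi} that is preserved under limits. Its constant does not depend on the size or shape of the sets.

\begin{lemma}\label{lem_young}
Assume (P1) and (P2), and let $1\le p<2$. There is $A=A(d,p)$ such that, for $m\le n$ and $y\in C_m$,
\[
\langle y-z_m,z_n-z_m\rangle\ge-A\big([z]_{p;m,n}+[w]_{p;m,n}\big)[z]_{p;m,n}.
\]
When $p=1$, the term $[w]_{1;m,n}$ may be replaced by $\osc(m,n)$.
\end{lemma}

\begin{proof}
Let $f_k=s(y,C_k)-z_k$, with $s$ from (F1). Then $f_m=y-z_m$, and $\langle f_k,z_{k+1}-z_k\rangle\ge0$ by \eqref{eq_vi}. Hence
\[
\langle y-z_m,z_n-z_m\rangle\ge-\sum_{k=m}^{n-1}\langle f_k-f_m,z_{k+1}-z_k\rangle.
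\]
By (F1) and (P2), $\lVert f_k-f_l\rVert\le(\Lambda+1)\lVert z_k-z_l\rVert+2\Lambda\lVert w_k-w_l\rVert$. Now apply (F2). For $p=1$, bound the sum by $\max_k\lVert f_k-f_m\rVert\,[z]_{1;m,n}$ instead.
\end{proof}

\begin{lemma}\label{lem_rigid}
Let $\zeta:[0,1]\to\R^d$ be continuous, and let $D_t$ be closed convex sets with $\zeta_t\in D_t$. Let $\alpha<1$, $\theta>1$ and $A\ge0$. Suppose that, for all $s<t$,
\begin{align}
H(D_s,D_t)&\le\alpha\lVert\zeta_t-\zeta_s\rVert,\label{eq_r1}\\
\langle y-\zeta_s,\zeta_t-\zeta_s\rangle&\ge-A(t-s)^\theta\quad\text{for all }y\in D_s.\label{eq_r2}
\end{align}
Then $\zeta$ is constant.
\end{lemma}

\begin{proof}
Let $k$ be the largest dimension of the sets $D_t$. It suffices to show that $\zeta$ is constant near every time $t_0$ with $\dim D_{t_0}=k$. Indeed, by \eqref{eq_r1} we have $D_t=D_{t_0}$ on the closed set $\{t:\zeta_t=\zeta_{t_0}\}$. This set is then also open, so it equals $[0,1]$. Fix such a $t_0$.

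\textbf{Step 1: $\zeta$ has finite length near $t_0$.} Let $V_s$ be the linear subspace parallel to the affine hull of $D_s$, and let $\Pi_s$ be the orthogonal projection onto $V_s$. For $s<t$, write $\Delta=\zeta_t-\zeta_s$. By \eqref{eq_r1},
$\lVert\Delta-\Pi_s\Delta\rVert\le\dist(\zeta_t,D_s)\le\alpha\lVert\Delta\rVert$. Therefore
\begin{equation}\label{eq_pyth}
\lVert\Pi_s\Delta\rVert\ge\sqrt{1-\alpha^2}\,\lVert\Delta\rVert.
\end{equation}
This proves the lemma if $k=0$, so assume $k\ge1$.

Choose a non-degenerate $k$-simplex in $D_{t_0}$ and project its vertices onto $D_s$. As $s\to t_0$, the projections tend to the original vertices. For $s$ near $t_0$ they thus span a $k$-simplex, and by maximality of $k$ its affine hull is that of $D_s$. Let $b_s$ be its barycenter. There is $\rho>0$ such that, for all $s$ near $t_0$,
\[
b_s+v\in D_s\quad\text{whenever }v\in V_s\text{ and }\lVert v\rVert\le\rho.
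\]
Put $e=b_{t_0}-\zeta_{t_0}$ and $\delta=\frac12\rho\sqrt{1-\alpha^2}$. Choose a closed interval $I$, a neighborhood of $t_0$ in $[0,1]$, on which the last display holds and $\lVert b_s-\zeta_s-e\rVert\le\delta$.

For $s<t$ in $I$ with $\Delta\ne0$, apply \eqref{eq_r2} to $y=b_s-\rho\Pi_s\Delta/\lVert\Pi_s\Delta\rVert$. Together with \eqref{eq_pyth}, this gives $2\delta\lVert\Delta\rVert\le\langle b_s-\zeta_s,\Delta\rangle+A(t-s)^\theta$. Hence
\[
\delta\lVert\zeta_t-\zeta_s\rVert\le\langle e,\zeta_t-\zeta_s\rangle+A(t-s)^\theta.
\]
Over a partition of $I$, the first term on the right telescopes and the second sums to at most $A$. So $\zeta$ has finite length $l$ on $I$.

\textbf{Step 2: the length is zero.} Suppose $l>0$. Write $\zeta_t=\gamma(\sigma(t))$ on $I$, where $\sigma(t)\in[0,l]$ is arc length. Then $\gamma$ is $1$-Lipschitz and $\lVert\gamma'\rVert=1$ almost everywhere. By \eqref{eq_r1}, we can write $D_t=E_{\sigma(t)}$ with $H(E_\sigma,E_{\sigma'})\le\alpha\lvert\sigma-\sigma'\rvert$.

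For $y\in\mathbb Q^d$, let $y(\sigma)$ be the point of $E_\sigma$ nearest to $y$. It is continuous in $\sigma$. Apply \eqref{eq_r2} to $y(\sigma(s))$ and sum over partitions of a subinterval of $I$ whose mesh tends to zero. Since $\theta>1$, we obtain
\[
\int_{\sigma_1}^{\sigma_2}\langle y(\sigma)-\gamma(\sigma),\gamma'(\sigma)\rangle\,d\sigma\ge0\quad\text{for all }0\le\sigma_1<\sigma_2\le l.
\]
So for almost every $\sigma$ the integrand is non-negative for all $y\in\mathbb Q^d$. The points $y(\sigma)$ are dense in $E_\sigma$. Thus there is $\sigma\in(0,l)$ at which $\gamma'(\sigma)$ is a unit vector and
\[
E_\sigma\subseteq\{y:\langle y-\gamma(\sigma),\gamma'(\sigma)\rangle\ge0\}.
\]
As $h\downarrow0$, it follows that
\[
h-o(h)\le\dist(\gamma(\sigma-h),E_\sigma)\le H(E_{\sigma-h},E_\sigma)\le\alpha h.
\]
This contradicts $\alpha<1$.
\end{proof}

\begin{lemma}\label{lem_compact}
Let $1\le p<2$, $A>0$ and $\eta>0$. There is $\delta=\delta(d,\alpha,p,A,\eta)>0$ with the following property. Suppose that (P1) and (P2) hold, $[z]_{p;0,N}=1$, $r_0\le\delta$, $\osc(0,N)\le\delta$, and
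\begin{equation}\label{eq_approx}
\langle y-z_m,z_n-z_m\rangle\ge-A\big([z]_{p;m,n}^2+\delta\big)\quad\text{for all }m\le n,\ y\in C_m.
\end{equation}
Then $\lVert z_N-z_0\rVert\le\eta$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\delta\to0$. We translate them so that $z_0=0$ and suppress their index. All $o(1)$ terms below are uniform in time. By Lemma~\ref{lem_res}, $\max_nr_n=o(1)$.

The numbers $\tau_n=[z]^p_{p;0,n}$ increase from $0$ to $1$ and satisfy
\[
[z]^p_{p;m,n}\le\tau_n-\tau_m,\qquad\tau_{n+1}-\tau_n\le p\lVert z_{n+1}-z_n\rVert=o(1).
\]
For $t\in[0,1]$ let $n(t)=\max\{n:\tau_n\le t\}$. Then $z_{n(0)}=0$, $n(1)=N$ and $\tau_{n(t)}=t+o(1)$. For $s<t$ we get
\[
[z]_{p;n(s),n(t)}\le(t-s)^{1/p}+o(1),\qquad H(C_{n(s)},C_{n(t)})\le\alpha\lVert z_{n(t)}-z_{n(s)}\rVert+o(1).
\]
The functions $t\mapsto z_{n(t)}$ and $(t,y)\mapsto\dist(y,C_{n(t)})$ are therefore locally bounded and equicontinuous up to an error $o(1)$. By a diagonal argument, along a subsequence they converge pointwise to continuous functions $\zeta_t$ and $\phi(t,y)$.

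In $\R^d$, a finite pointwise limit of distance functions of convex sets is the distance function of its zero set, which is non-empty, closed and convex. So $\phi(t,\cdot)=\dist(\cdot,D_t)$ for such a set $D_t$. We have $\zeta_t\in D_t$ because the residuals tend to zero, and \eqref{eq_r1} follows from the last display. Each $y\in D_s$ is a limit of points of $C_{n(s)}$, so \eqref{eq_approx} gives \eqref{eq_r2} with $\theta=2/p>1$. By Lemma~\ref{lem_rigid}, $\zeta$ is constant. This contradicts $\lVert\zeta_1-\zeta_0\rVert\ge\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_path}]
Take $A$ from Lemma~\ref{lem_young}, and take $\delta$ from Lemma~\ref{lem_compact} with $\eta=1/2$. Conditions (P1) and (P2) are preserved under restriction to an interval and under a common rescaling of $z$, $w$ and the sets. Hence, if $r_m+[w]_{p;m,n}\le\delta[z]_{p;m,n}$, the two lemmas give $\lVert z_n-z_m\rVert\le\frac12[z]_{p;m,n}$. In the opposite case we use $\lVert z_n-z_m\rVert\le[z]_{p;m,n}$. In both cases,
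\begin{equation}\label{eq_key}
\lVert z_n-z_m\rVert\le\tfrac12[z]_{p;m,n}+\delta^{-1}\big(r_m+[w]_{p;m,n}\big).
\end{equation}

Let $R=(\sum_jR_j^p)^{1/p}$, and choose a partition that attains $[z]_{p;0,N}$. By \eqref{eq_block}, the increments over those of its intervals that lie within one block have $\ell^p$-norm at most $2R$. Every other interval $[m,n]$ satisfies $n_j\le m<n_{j+1}<n$ for some $j$. Each $j$ occurs at most once in this way, and $r_m\le R_j$. Apply \eqref{eq_key} to these intervals. Minkowski's inequality and superadditivity give
\[
[z]_{p;0,N}\le2R+\tfrac12[z]_{p;0,N}+\delta^{-1}\big(R+[w]_{p;0,N}\big).
\]
By Lemma~\ref{lem_block}, $R\le\kappa(r_0+[w]_{p;0,N})$. Rearranging proves the theorem.
\end{proof}

\subsection{Relaxing the step-size condition}

When the values of $T$ have interior points, the same lemmas cover all step-sizes in (N2).

\begin{proposition}\label{prop_int}
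Assume (N1)--(N3) in a Euclidean norm. If $Tx$ has non-empty interior at every fixed point $x$, then $x_n$ converges almost surely.
\end{proposition}

\begin{proof}
Fix a sample path on which $x_n$ is bounded, $w_n$ converges and $r_n\to0$. Let $x^*$ be a limit point, and choose a ball $\overline B(b,3\rho)\subseteq Tx^*$. Comparing support functions, we see that $\overline B(b,2\rho)\subseteq Tx$ whenever $\lVert x-x^*\rVert\le\rho$.

Suppose $x_n\not\to x^*$. Since $x_{n+1}-x_n\to0$, there are $h\in(0,\rho]$ and intervals $[m_i,m_i']$, with $m_i\to\infty$, on which $\lVert x_n-x^*\rVert\le h$ and such that $\lVert z_{m_i'}-z_{m_i}\rVert\to h$. On these intervals, applying \eqref{eq_vi} to the points of $\overline B(b,2\rho)$ gives
\[
\rho\lVert z_{n+1}-z_n\rVert\le\langle b-x^*,z_{n+1}-z_n\rangle.
\]
So the ratios $\lVert z_{m_i'}-z_{m_i}\rVert/[z]_{1;m_i,m_i'}$ are bounded away from zero. But $r_{m_i}\to0$ and $\osc(m_i,m_i')\to0$. After rescaling, Lemmas~\ref{lem_young} and~\ref{lem_compact} with $p=1$ show that these ratios tend to zero, a contradiction.
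\end{proof}

\section{Failure of convergence in non-Euclidean norms}\label{sec_neg}

The examples in this section are built from segments. Given a unit vector $\ell$, let $\mu(q)$ be the smallest minimizer of $t\mapsto\lVert q-t\ell\rVert$. The function $\mu$ is positively homogeneous, $\lvert\mu(q)\rvert\le2\lVert q\rVert$, and the largest minimizer is $-\mu(-q)$.

Let $S=[-2,2]\ell$, and let $(\lambda+\tau)\ell$ be a point of $S$ nearest to $\lambda\ell+q$. For $\sigma\in\{-1,1\}$,
\begin{equation}\label{eq_drift}
\sigma\lambda<1\ \text{ and }\ \lVert q\rVert\le\tfrac12\quad\Longrightarrow\quad\sigma\tau\ge\mu(\sigma q).
\end{equation}
Indeed, for $\sigma=1$ the function $t\mapsto\lVert q-t\ell\rVert$ is strictly decreasing up to $\mu(q)$, and $\mu(q)\le1<2-\lambda$. The other sign follows by symmetry.

In a Euclidean norm $\mu$ is linear. In any other norm, for a suitable $\ell$, displacements that sum to zero can cause a net movement along the segment.

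\begin{lemma}\label{lem_geom}
If $d\ge3$ and the norm is not Euclidean, there are a unit vector $\ell$ and non-zero vectors $q^1,\dots,q^k$ with $\sum_iq^i=0$ and $\sum_i\mu(q^i)>0$.
\end{lemma}

\begin{proof}
Choose $\ell$ for which no hyperplane as in (F4) exists, and suppose that there are no such vectors. Then
\[
\psi(q)=\sup\Big\{\sum_i\mu(q^i):\sum_iq^i=q\Big\},
\]
where the supremum is over finite families, satisfies $\mu(q)\le\psi(q)\le-\mu(-q)$. It is superadditive and positively homogeneous. By the Hahn--Banach theorem there is a linear $\varphi\ge\psi$. As $\varphi$ is odd, $\mu(q)\le\varphi(q)\le-\mu(-q)$, so $\varphi(q)$ minimizes $t\mapsto\lVert q-t\ell\rVert$. In particular $\varphi(\ell)=1$, and $\ker\varphi$ is a hyperplane as in (F4). This is a contradiction.
\end{proof}

\begin{theorem}\label{thm_neg}
Let $d\ge3$ and let the norm be non-Euclidean. There is a segment $S$ such that the constant map $T\equiv S$ has the following property. For all non-increasing step-sizes satisfying (N2) and $\sum_na(n)^{3/2}=\infty$, and for every tie-breaking rule, there is a uniformly bounded martingale difference noise for which the nearest-point scheme started at $0$ almost surely does not converge.
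\end{theorem}

\begin{proof}
Take $\ell$ and $q^1,\dots,q^k$ from Lemma~\ref{lem_geom}, and let $S=[-2,2]\ell$. Let $\lvert\cdot\rvert$ be the standard Euclidean norm. After a common rescaling, $c\le\lvert q^i\rvert\le1$ for some $c>0$. Write $x_n=\lambda_n\ell+q_n$ and $y_n=(\lambda_n+\tau_n)\ell$, where $\lambda_0=0$, $q_0=0$ and
\[
\lambda_{n+1}=\lambda_n+a(n)\tau_n,\qquad q_{n+1}=(1-a(n))q_n+a(n)M_{n+1}.
\]

\textbf{Step 1: the noise.} We make $q_n$ perform excursions along rays, in the manner of Walsh's Brownian motion \cite{walsh}. Let $\xi_1,\xi_2,\dots$ be uniform signs and let $I_1,I_2,\dots$ be uniform on $\{1,\dots,k\}$, all independent. Set $\rho_0=0$ and $\rho_n'=(1-a(n))\rho_n$, and call $n$ a \emph{restart} if $\rho_n'=0$. Define
\[
\rho_{n+1}=\rho_n'+a(n)\chi_{n+1},\qquad
\chi_{n+1}=\begin{cases}1&\text{if $n$ is a restart},\\ \min\{1,\rho_n'/a(n)\}\,\xi_{n+1}&\text{otherwise}.\end{cases}
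\]
The sequence $\rho_n$ is non-negative and depends only on the signs $\xi$.

Let $\sigma_0=1$. Put $\sigma_n=-\sigma_{n-1}$ if $\sigma_{n-1}\lambda_n\ge1$, and $\sigma_n=\sigma_{n-1}$ otherwise. Put $e_{n+1}=\sigma_nq^{I_j}$ if $n$ is the $j$-th restart, and $e_{n+1}=e_n$ otherwise. Finally, let $M_{n+1}=\chi_{n+1}e_{n+1}$. Since $\sum_iq^i=0$, this is a bounded martingale difference sequence for the filtration generated by the signs and labels used so far. We have $q_n=\rho_ne_n$ for $n\ge1$. Also $q_n\to0$ almost surely, by Theorem~\ref{thm_main} applied to the constant map $\{0\}$.

\textbf{Step 2: $\sum_na(n)\rho_n=\infty$ almost surely.} The function $\phi_n(q)=\sqrt{a(n)+\lvert q\rvert^2}$ is convex and $1$-Lipschitz. On $\{\lvert q\rvert\le2\sqrt{a(n)}\}$ its Hessian is at least $5^{-3/2}a(n)^{-1/2}$ times the identity. If $\lvert q_n\rvert\le\sqrt{a(n)}$, we apply Taylor's formula at $q_n'=(1-a(n))q_n$. Otherwise we use convexity and $a(n)^{3/2}\lvert M_{n+1}\rvert^2\le a(n)\lvert q_n\rvert$. In both cases,
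\[
\tfrac1{23}a(n)^{3/2}\lvert M_{n+1}\rvert^2\le\phi_n(q_{n+1})-\phi_n(q_n)+2a(n)\lvert q_n\rvert-a(n)\nabla\phi_n(q_n')\cdot M_{n+1}.
\]
Since $\phi_n\le\phi_{n+1}+\sqrt{a(n)}-\sqrt{a(n+1)}$, the differences $\phi_n(q_{n+1})-\phi_n(q_n)$ have partial sums that are bounded above. The last terms sum to a convergent martingale. As $\lvert q_n\rvert\le\rho_n$, it suffices to show that $\sum_na(n)^{3/2}\lvert M_{n+1}\rvert^2=\infty$.

If $\xi_{n+1}=-1$, then either $\lvert\chi_{n+1}\rvert=1$, or $\rho_{n+1}=0$ and $\chi_{n+2}=1$. Therefore
\[
2\sum_na(n)^{3/2}\lvert M_{n+1}\rvert^2\ge c^2\sum_na(n+1)^{3/2}\,\mathbf 1\{\xi_{n+1}=-1\}=\infty\quad\text{a.s.}
\]
This proves the assertion. It also shows that there are infinitely many restarts. Indeed,
\[
\sum_{n<N}a(n)\rho_n=\sum_{n<N}a(n)\chi_{n+1}-\rho_N,
\]
and the terms of the second sum that come from non-restarts form a convergent martingale.

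\textbf{Step 3: oscillation.} Let $\nu_j$ be the $j$-th restart, and put
\[
B_j=\sum_{\nu_j<n\le\nu_{j+1}}a(n)\rho_n,\qquad Z_J=\sum_{j\le J}B_j\,\mu(q^{I_j}).
\]
Condition on the signs $\xi$. The $B_j$ are then constants with $\sum_jB_j=\infty$. The variables $\mu(q^{I_j})$ are i.i.d., bounded by some $b$, with mean $\bar\mu>0$. Hence, for every $J$,
\[
\mathbb P\Big(Z_J\ge\frac{\bar\mu}2\sum_{j\le J}B_j\ \Big|\ \xi\Big)\ge\frac{\bar\mu}{2b}.
\]
So $\sup_JZ_J=\infty$ with positive conditional probability, and hence almost surely by Kolmogorov's zero--one law.

Suppose that $\sigma_n=\sigma$ for all large $n$. Then $\sigma\lambda_n<1$ for all large $n$. For large $j$ and $\nu_j<n\le\nu_{j+1}$, \eqref{eq_drift} gives
\[
\sigma(\lambda_{n+1}-\lambda_n)\ge a(n)\rho_n\,\mu(q^{I_j}).
\]
Summing shows that $Z_J$ is bounded above, an event of probability zero. Thus $\sigma_n$ changes sign infinitely often, and each of $\lambda_n\ge1$ and $\lambda_n\le-1$ occurs infinitely often. Since $q_n\to0$, the iterates do not converge.
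\end{proof}

The noise in Theorem~\ref{thm_neg} depends on the past. In the max-norm, an arbitrarily weak dependence of $T$ on the state has the same effect with i.i.d.\ noise.

\begin{theorem}\label{thm_iid}
Equip $\R^3$ with the max-norm. Let $0<\alpha<1$, let $a(n)=(n+1)^{-\beta}$ with $1/2<\beta\le2/3$, and let $M_n=\xi_n(1,-1,0)$ for independent uniform signs $\xi_n$. There is a map $T$ satisfying (N1), with unique nearest points, for which the scheme started at $0$ almost surely does not converge.
\end{theorem}

\begin{proof}
Take $\ell=(1,1,1)$. The minimizer of $t\mapsto\lVert q-t\ell\rVert$ is unique and equals $\mu(q)=\frac12(\max_iq^i+\min_iq^i)$, where $q^i$ now denotes a coordinate. Thus $\mu$ is odd, and
\begin{equation}\label{eq_mid}
\mu(u,-u,h)=\tfrac12(h-\lvert u\rvert)_+-\tfrac12(-h-\lvert u\rvert)_+.
\end{equation}
Let $\mathcal G$ be the complete metric space of $\alpha$-Lipschitz functions $g:[-1,1]\to\R$ with $g(0)=0$, under the uniform distance. Extend each $g$ by constants to $\R$. Write $x=\lambda\ell+(u,-u,s)$ and define
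\[
T_gx=(0,0,g(u))+[-2,2]\ell.
\]
Since $u=(x^1-x^2)/2$, this map satisfies (N1). The scheme gives
\[
u_{n+1}=(1-a(n))u_n+a(n)\xi_{n+1},\qquad s_{n+1}=(1-a(n))s_n+a(n)g(u_n).
\]
Thus $\lvert u_n\rvert\le1$, and $u_n,s_n\to0$ almost surely. Put
\[
\Sigma_N(g)=\sum_{n<N}a(n)\,\mu\big(u_n,-u_n,s_n-g(u_n)\big).
\]
By \eqref{eq_drift}, if $\sigma\lambda_n<1$ for all large $n$, then $\sigma\Sigma_N(g)$ is bounded above. It therefore suffices to find $g$ for which $\Sigma_N(g)$ is almost surely unbounded in both directions.

\textbf{Step 1: if $g(u)=\alpha\lvert u\rvert$ near $0$, then $\Sigma_N(g)\to\infty$ almost surely.} Define $v_n$ and $s_n^*$ by the recursion for $s_n$, with $g(u_n)$ replaced by $u_n$ and by $\alpha\lvert u_n\rvert$, respectively. Then $s_n^*\ge\alpha\lvert v_n\rvert$. The difference $D_n=s_n-s_n^*$ eventually satisfies $D_{n+1}=(1-a(n))D_n$, so $\sum_na(n)\lvert D_n\rvert<\infty$. The expression \eqref{eq_mid} is non-decreasing and $\frac12$-Lipschitz in $h$. Since $g(u_n)\le\lvert u_n\rvert$, we get
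\[
2\Sigma_N(g)\ge G_N-\sum_na(n)\lvert D_n\rvert,\qquad G_N:=\sum_{n<N}a(n)\big(\alpha\lvert v_n\rvert-2\lvert u_n\rvert\big)_+.
\]

The pair $(u_n,v_n)$ is a linear stochastic approximation with drift matrix $\left(\begin{smallmatrix}-1&0\\1&-1\end{smallmatrix}\right)$ and noise $(\xi_{n+1},0)$. As $\beta<1$, the central limit theorem for such recursions \cite[Chapter 10]{KY} shows that $(u_n,v_n)/\sqrt{a(n)}$ converges in law to a centered Gaussian vector with covariance
\[
\int_0^\infty e^{-2t}\begin{pmatrix}1&t\\t&t^2\end{pmatrix}dt=\begin{pmatrix}1/2&1/4\\1/4&1/4\end{pmatrix}.
\]
This matrix is non-singular. Hence $\E(\alpha\lvert v_n\rvert-2\lvert u_n\rvert)_+\ge c\sqrt{a(n)}$ for some $c>0$ and all large $n$. Since $\beta\le2/3$, it follows that $\E G_N\to\infty$.

Let $\hat u_n$ and $\hat v_n$ be the changes in $u_n$ and $v_n$ caused by flipping the single sign $\xi_{k+1}$. Summing the recursions gives
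\[
\sum_na(n)\lvert\hat v_n\rvert\le\sum_na(n)\lvert\hat u_n\rvert\le2a(k).
\]
So $G_N$ changes by at most $6a(k)$, and the Efron--Stein inequality yields $\operatorname{Var}G_N\le9\sum_ka(k)^2$. By Chebyshev's inequality and monotonicity in $N$, $G_N\to\infty$ almost surely.

\textbf{Step 2: the choice of $g$.} For $k\ge1$ and $\sigma\in\{-1,1\}$, let
\[
U_{k,\sigma}=\Big\{g\in\mathcal G:\mathbb P\big(\sup_N\sigma\Sigma_N(g)>k\big)>1-1/k\Big\}.
\]
Each $\Sigma_N$ is continuous in $g$, so $U_{k,\sigma}$ is open by Fatou's lemma. By Step 1 and $\Sigma_N(-g)=-\Sigma_N(g)$, it contains every $g$ that equals $\sigma\alpha\lvert u\rvert$ near $0$. Such functions are dense in $\mathcal G$, as one sees by changing the derivative of a given function on a short interval around $0$. By Baire's theorem, some $g$ belongs to all the sets $U_{k,\sigma}$. This $g$ has the required property.
\end{proof}

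\section{Conclusions}

We analyzed the stochastic approximation of \cite{RB} for contractive set-valued maps under the nearest-point selection. Stability and approach to the set of fixed points hold in every norm. Convergence to a single point depends on the norm. For $d\ge3$ and step-sizes $n^{-\beta}$ with $\beta\le1$, it is guaranteed exactly when $\beta>1/2$ in Euclidean norms, and exactly when $\beta>2/3$ in all other norms.

Two cases are not settled here. The first is that of a Euclidean norm, values without interior points, and step-sizes that are square summable but not $p$-summable for any $p<2$. Our argument stops there because (F2) fails at $p=2$. The second is that of non-Euclidean norms in the plane, where (F4) is false. Also, the constant in Theorem~\ref{thm_path} comes from a compactness argument, and it would be useful to know how it grows with $d$ and $1/(1-\alpha)$.

\end{document}
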